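# A SHORT PROOF OF THE REGRET BOUND FOR GRAPH-DISCOVERING RESTLESS BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the $\widetilde{\mathcal O}(T^{2/3})$ truncated rollout regret bound for N-GDOI, an algorithm of Anonymous (2026) for restless bandits coupled through an unknown sparse graph. The original analysis obtains curvature from a martingale covering of a sparse cone, and controls planning through optimism over a net of graphs. We remove both arguments. Since the source signals are bounded in $\ell_1$, entrywise concentration of the loss Hessian already controls it in every direction. Since every candidate graph is close to the truth, every action is evaluated accurately and optimism is never used. The only probabilistic tool is the scalar Azuma–Hoeffding inequality. The resulting bound has the original parameter dependence, holds under fewer hypotheses, and contains no graph-discretization term.

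## 1 INTRODUCTION

In a networked restless bandit, an intervention on one arm changes the future of other arms. Anonymous (2026), henceforth *the source paper*, studies the case in which this influence passes through an unknown sparse graph and a saturating nonlinear link. Its algorithm, N-GDOI, estimates the graph on scheduled exploration rounds and plans by simulation on the remaining rounds. Its main result, Theorem 5, bounds the truncated rollout regret by $\widetilde{\mathcal O}(T^{2/3})$.

The estimation half of that proof studies a Fisher design matrix uniformly over a sparse cone. It uses Freedman's inequality and an assumed covering condition, and then asserts that the curvature of this matrix passes to the nonlinear loss. The planning half compares three optimistic values, defined over the confidence set, over a finite net, and by simulation. This raises a question:

> *Can the regret bound be proved without covering either the cone or the confidence set?*

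It can, and the argument has three parts.

- **Curvature from one inequality.** We work directly with the Hessian of the loss, whose conditional mean is twice the Fisher matrix. The centered Hessian $W$ has small entries and a bounded sum of absolute entries. Hence $\|W\|_F^2\le\max_{i,k}|W_{ik}|\sum_{i,k}|W_{ik}|$ is small, which controls all directions at once.
- **Planning without optimism.** The planner's score is close to the true value of every action. Any near-maximizer of the score is therefore nearly optimal, whichever candidate graphs are used.
- **The full guarantee.** These observations give the source paper's Theorem 5 and its $\widetilde{\mathcal O}(\sqrt T)$ corollary. We use none of its lemmas, and we drop both of its covering hypotheses.

Appendix C contains the complete proof. Appendix A credits the standard ingredients.

## 2 PROBLEM FORMULATION

The model is that of the source paper.

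**Arms and signals.** There are $N\ge2$ arms and rounds $t=0,\dots,T-1$. Arm $i$ has a local state $s_i^t$ and an exposure $z_i^t\in[0,z_{\max}]$. The learner picks $a^t$ from $\mathcal A_M=\{a\in\{0,1\}^N:\|a\|_1\le M\}$. The pair $(s^t,a^t)$ determines a signal $x^t\in\mathbb R_+^N$ with $\|x^t\|_1\le B_x$.

**Graph and exposures.** The unknown graph $P^\star$ belongs to a class $\mathcal P$ of nonnegative matrices whose columns have at most $d$ nonzero entries and $\ell_1$ norm at most $P_{\max}$. For a known link $\sigma$ and persistence $\alpha\in[0,1)$,

$$z_j^{t+1}=\sigma(\theta_j^t)+\eta_j^{t+1},\qquad \theta_j^t=\alpha z_j^t+\langle P^\star_{\cdot j},x^t\rangle. \tag{1}$$

**Rewards and observations.** Local states move according to known exposure-dependent kernels. The expected one-step reward is a known function with values in $[0,R_{\max}]$. States and exposures are observed. We write $\mathcal F_t$ for the history before $a^t$ is chosen and $\mathcal F_t^+$ for the history just afterwards.

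**Rollout values.** Fix a discount $\gamma\in(0,1)$, a depth $H$, and a continuation policy $\mu$. Let $Q_{t,H}(a;P)$ be the expected discounted reward over $H$ steps under graph $P$, starting from $(s^t,z^t)$, playing $a$ and then following $\mu$. Every such return lies in $[0,R_H]$, where $R_H=R_{\max}(1-\gamma^H)/(1-\gamma)$.

## 3 N-GDOI ALGORITHM

We recall the parts of N-GDOI that enter the analysis. Fix $\delta\in(0,1)$ and put $\ell=\log(2N^2T/\delta)$.

**Graph learning.** The exploration rounds form a predictable set $\mathcal T_{\exp}$ containing the first $t_{\rm burn}\ge1$ rounds. The rule for choosing exploratory actions matters only through Assumption 3. Let $\mathcal E_t$ be the set of exploration rounds before $t$, and let $n_t=|\mathcal E_t|$.

Burn-in supplies, for each $j$, a set $\mathcal W_j\subseteq\mathbb R_+^N$, the intersection of the orthant with an $\ell_1$ ball. For $t\ge t_{\rm burn}$ the algorithm computes

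$$\widehat P_{\cdot j,t}\in\arg\min_{w\in\mathcal W_j}\{\mathcal L_{j,t}(w)+\lambda_t\|w\|_1\},\qquad \mathcal L_{j,t}(w)=\frac1{n_t}\sum_{\tau\in\mathcal E_t}\big[z_j^{\tau+1}-\sigma(\alpha z_j^\tau+\langle w,x^\tau\rangle)\big]^2. \tag{2}$$

With $\|P\|_{1,\infty}=\max_j\|P_{\cdot j}\|_1$, the confidence set is $\mathcal C_t=\{P\in\mathcal P:\|P-\widehat P_t\|_{1,\infty}\le\varepsilon_t\}$. The tuning is

$$\lambda_t=c_\lambda\nu_zL_\sigma B_x\sqrt{\ell/n_t},\qquad \varepsilon_t=c_\varepsilon d\lambda_t/\kappa, \tag{3}$$

for absolute constants $c_\lambda\ge8$ and $c_\varepsilon\ge24$. Here $\nu_z$ is the noise scale and $L_\sigma$ bounds $|\sigma'|$. The constant $\kappa$ is either the local curvature $\kappa_{\rm FI}$ or the excitation level $\kappa_{\exp}$ of Appendix B. The source paper uses the former in its Eq. (43) and the latter in its Eq. (91). We treat both.

**Planning.** On any other round, called an exploitation round, the algorithm forms a finite nonempty set $\mathcal G_t\subseteq\mathcal C_t$ from the history. For each of the $L_t=|\mathcal A_M||\mathcal G_t|$ action–graph pairs, $\widehat Q_t(a;P)$ denotes the mean of $K_t$ independent simulated returns. The chosen action satisfies

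$$\widehat U_t(a^t)\ge\max_{a\in\mathcal A_M}\widehat U_t(a)-\varepsilon_{{\rm opt},t},\qquad \widehat U_t(a)=\max_{P\in\mathcal G_t}\widehat Q_t(a;P). \tag{4}$$

This is the action-search condition in the source paper's Assumption 4. If $\mathcal C_t$ is empty, any action may be played.

## 4 THEORETICAL ANALYSIS

We first bound the graph error, then convert it into value error, and finally sum over rounds. Assumptions 1–3 of Appendix B are in force throughout.

**Truncated rollout benchmark.** Let $a_t^\star$ maximize $Q_{t,H}(\cdot\,;P^\star)$. The regret is

$$\mathfrak R_T^{(H)}=\sum_{t=0}^{T-1}\big[Q_{t,H}(a_t^\star;P^\star)-Q_{t,H}(a^t;P^\star)\big].$$

**Graph recovery.** Set $n_0=0$ when tuning with $\kappa_{\rm FI}$, and $n_0=C_0\ell$ when tuning with $\kappa_{\exp}$. The constant $C_0$, given in Eq. (10), depends only on the boundedness, smoothness and curvature constants of the model.

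**Theorem 1** (Graph recovery). *With probability at least $1-\delta/2$, for all $j$ and all $t\ge t_{\rm burn}$ with $n_t\ge n_0$,*

$$\|\widehat P_{\cdot j,t}-P^\star_{\cdot j}\|_2\le6\sqrt d\,\lambda_t/\kappa,\qquad \|\widehat P_{\cdot j,t}-P^\star_{\cdot j}\|_1\le24d\lambda_t/\kappa\le\varepsilon_t.$$

**Regret.** Let $C_H$ be the rollout sensitivity constant of Eq. (13), which equals the one in the source paper. Put $b_t=R_H\sqrt{\log(4TL_t/\delta)/(2K_t)}$, and let $T_0$ count the exploitation rounds with $n_t<n_0$.

**Theorem 2** (Regret under scheduled exploration). *With probability at least $1-\delta$,*

$$\mathfrak R_T^{(H)}\le R_H\big(|\mathcal T_{\exp}|+T_0\big)+\sum_{t\notin\mathcal T_{\exp}}\big(4C_H\varepsilon_t+2b_t+\varepsilon_{{\rm opt},t}\big). \tag{5}$$

*If $n_t\asymp t^{2/3}$ after burn-in, $K_t=\widetilde\Omega(c_Kt^{2/3})$, and $\varepsilon_{{\rm opt},t}=\widetilde{\mathcal O}(c_{\rm opt}t^{-1/3})$, then $T_0=O(n_0^{3/2})$ and, on the same event,*

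$$\mathfrak R_T^{(H)}\le\widetilde{\mathcal O}\left(\left[R_H+\frac{C_Hd\nu_zL_\sigma B_x}{\kappa}+\frac{R_H}{\sqrt{c_K}}+c_{\rm opt}\right]T^{2/3}\right)+R_HT_0. \tag{6}$$

As in the source paper, $\widetilde{\mathcal O}$ hides logarithmic factors, including $\log L_t$.

**Remark 1** (Relation to the original statement). The source paper's Theorem 5 supposes that its Theorem 2 applies, which requires $n_t\ge Cd\log(2NT/\delta)$ for an unspecified constant $C$. Since $n_0\le2C_0\log(2NT/\delta)$, this requirement with $C=2C_0$ gives $T_0=0$. Eq. (6) with $\kappa=\kappa_{\exp}$ is then its Eq. (12), without the net term $C_Hc_\rho$ and without any condition on the covering radius. If burn-in is shorter, $T_0$ is only polylogarithmic. If one instead regards $\kappa_{\rm FI}\asymp\kappa_{\exp}$ as a hypothesis, then tuning with $\kappa_{\rm FI}$ gives the same bound with no threshold at all.

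**Corollary 1** (Persistent excitation). *Suppose the estimator is fitted on a predictable set of rounds, possibly including exploitation rounds, with $n_t\asymp t$, and that Assumptions 2 and 3 hold for this set. If $|\mathcal T_{\exp}|=O(\sqrt T)$, $K_t=\widetilde\Omega(t)$, and $\varepsilon_{{\rm opt},t}=\widetilde{\mathcal O}(t^{-1/2})$, then $\mathfrak R_T^{(H)}=\widetilde{\mathcal O}(\sqrt T)$ with probability at least $1-\delta$.*

**Remark 2** (The role of optimism). The set $\mathcal G_t$ may consist of a single graph, and the maximum over graphs in Eq. (4) may be replaced by an average or a minimum. The only price of not using optimism is that $C_H\varepsilon_t$ has coefficient $4$ in Eq. (5), where the original analysis has $2$.

## 5 CONCLUSION

The regret bound for N-GDOI follows from scalar concentration, one Taylor expansion, and uniform accuracy of the simulated values. Neither a covering argument nor optimism is required. We retain the source paper's local identifiability and rollout stability assumptions, and we have not optimized the threshold constant $C_0$.

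## REFERENCES

Anonymous. Graph-discovering for networked restless multi-armed bandits with nonlinear delayed propagation. Submission to ICLR 2027, 2026.

K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.

P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, 37:1705–1732, 2009.

E. C. Hall, G. Raskutti, and R. Willett. Inference of high-dimensional autoregressive generalized linear models. arXiv:1605.02693, 2016.

B. Hao, T. Lattimore, and M. Wang. High-dimensional sparse linear bandits. *NeurIPS*, 2020a.

B. Hao, T. Lattimore, C. Szepesvári, and M. Wang. Online sparse reinforcement learning. arXiv:2011.04018, 2020b.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

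M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

M. Oh, G. Iyengar, and A. Zeevi. Sparsity-agnostic Lasso bandit. arXiv:2007.08477, 2020.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22:1679–1706, 1994.

S. P. Singh and R. C. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16:227–233, 1994.

S. van de Geer and P. Bühlmann. On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics*, 3:1360–1392, 2009.

Z. Yang, Z. Wang, H. Liu, Y. C. Eldar, and T. Zhang. Sparse nonlinear regression: Parameter estimation and asymptotic inference. arXiv:1511.04514, 2015.

## A RELATED WORK

**The original analysis.** The source paper contains the only earlier proof of this regret bound that we know of. The model, algorithm and assumptions are its authors'. We keep its score bound, penalized basic inequality, Monte-Carlo bound and rollout coupling, and prove each in the form we need. Table 1 shows what changes.

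Table 1: **Comparison of the two proofs.**

| Task | Source paper | This paper |
|---|---|---|
| Curvature in all relevant directions | Freedman's inequality and an assumed covering of the cone (C.7) | Hölder's inequality, Eq. (11) |
| From Fisher information to the loss | Separate comparison, asserted in C.7 | Taylor's formula for the loss itself |
| Finite candidate set | Net hypothesis and approximation lemma (C.9) | Not needed |
| Action selection | Comparison of three optimistic values (C.11) | One uniform estimate, Eq. (14) |

**Sparse estimation.** The basic inequality and cone argument are standard (Bickel et al., 2009). Van de Geer and Bühlmann (2009) transfer restricted curvature between matrices that are close entrywise, and Oh et al. (2020) do so for adapted data. That transfer loses a factor $d$ and leads to a sample threshold quadratic in $d$. Eq. (11) avoids this factor by using the $\ell_1$ bound on the signals. Hilbert-space martingale inequalities (Pinelis, 1994) would give a sharper Frobenius bound, but the elementary one suffices.

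Expanding a loss around the truth, where its expected Hessian is the information matrix, is classical. Yang et al. (2015) use entrywise concentration and stability of the Hessian for sparse nonlinear least squares with independent data. Hall et al. (2016) treat dependent network data by martingale and covering methods.

**Planning with an accurate model.** That greedy choice from uniformly accurate values loses little is well known (Singh & Yee, 1994). Lemma 2 is a simulation lemma in the sense of Kearns and Singh (2002). Hao et al. (2020a;b) obtain $T^{2/3}$ regret from forced exploration, the Lasso and greedy play in sparse linear models. Our planning argument applies this principle to N-GDOI.

## B NOTATION AND ASSUMPTIONS

### B.1 NOTATION

For a vector $v$, let $v^+,v^-\ge0$ be its positive and negative parts. Let $S_j$ be the support of $P^\star_{\cdot j}$, and define

$$\mathcal K_j=\{v:\|v_{S_j^c}\|_1\le3\|v_{S_j}\|_1\},$$

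$$\mathcal D_{j,t}(v)=\mathcal L_{j,t}(P^\star_{\cdot j}+v)-\mathcal L_{j,t}(P^\star_{\cdot j})-\langle\nabla\mathcal L_{j,t}(P^\star_{\cdot j}),v\rangle.$$

### B.2 ASSUMPTIONS

These are the parts of the source paper's Assumptions 1–3 that we use. The constants $\nu_z,L_\sigma,B_x,\kappa_{\rm FI},\kappa_{\exp}$ are positive.

**Assumption 1** (Regularity). All predictors $\alpha z_j^t+\langle w,x^t\rangle$ with $w\in\mathcal W_j$ lie in a fixed compact interval $I$. On $I$, the link is twice continuously differentiable and $|\sigma'|\le L_\sigma$. Given $\mathcal F_t^+$, each $\eta_j^{t+1}$ is centered and $\nu_z$-sub-Gaussian.

Two rollouts with the same start and first action, under graphs $P,P'\in\mathcal P$, can be coupled as follows. After $h$ steps, let $e_z^h$ be the expected sup-norm distance between their exposures, and $e_s^h$ the expected number of differing local states. For fixed nonnegative constants,

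$$e_z^{h+1}\le A_{zz}e_z^h+A_{zs}e_s^h+b_P\|P-P'\|_{1,\infty},\qquad e_s^{h+1}\le A_{sz}e_z^{h+1}+A_{ss}e_s^h, \tag{7}$$

and their expected rewards at step $h$ differ by at most $c_ze_z^h+c_se_s^h$.

**Assumption 2** (Local identifiability). We have $P^\star_{\cdot j}\in\mathcal W_j$. After burn-in, whenever $P^\star_{\cdot j}+v\in\mathcal W_j$, we have $\mathcal D_{j,t}(v)\ge0$. If also $v\in\mathcal K_j$, then $\mathcal D_{j,t}(v)\ge\kappa_{\rm FI}\|v\|_2^2/4$.

The source paper states the nonnegativity clause of this assumption at the start of its Appendix C.2.

**Assumption 3** (Fisher excitation). On each exploration round $t$, for all $j$ and all $v\in\mathcal K_j$,

$$v^\top\,\mathbb E\big[\sigma'(\theta_j^t)^2x^t(x^t)^\top\mid\mathcal F_t\big]\,v\ge\kappa_{\exp}\|v\|_2^2.$$

## C PROOFS OF THE MAIN THEORETICAL RESULTS

We use the Azuma–Hoeffding inequality in the following form (Azuma, 1967; Hoeffding, 1963). Let $X_\tau$ be $\mathcal F_{\tau+1}$-measurable, with $\mathbb E[e^{sX_\tau}\mid\mathcal F_\tau]\le e^{s^2b^2/2}$ for all real $s$. If $\mathcal E$ is a predictable set of at most $n$ indices, then

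$$\Pr\Big(\Big|\sum_{\tau\in\mathcal E}X_\tau\Big|>b\sqrt{2nu}\Big)\le2e^{-u}\qquad(u>0). \tag{8}$$

The hypothesis holds for a variable taking values in an interval of length $2b$, once its conditional mean is subtracted.

Let $\psi(y,u)=\sigma'(u)^2-(y-\sigma(u))\sigma''(u)$, which is half the second derivative of $u\mapsto(y-\sigma(u))^2$. It is continuous on the compact set $[0,z_{\max}]\times I$. Hence there are $\Psi,r_0>0$ such that, on this set,

$$|\psi|\le\Psi,\qquad |\psi(y,u)-\psi(y,u')|\le\frac{\kappa_{\exp}}{4B_x^2}\quad\text{whenever }|u-u'|\le r_0. \tag{9}$$

The threshold constant is

$$C_0=\max\left\{\Big(\frac{4\Psi B_x^2}{\kappa_{\exp}}\Big)^4,\ \Big(\frac{6c_\lambda\nu_zL_\sigma B_x^3P_{\max}}{\kappa_{\rm FI}r_0^2}\Big)^2\right\}. \tag{10}$$

### C.1 PROOF OF GRADIENT AND HESSIAN CONCENTRATION

Define

$$Y_j^\tau=\psi(z_j^{\tau+1},\theta_j^\tau)\,x^\tau(x^\tau)^\top,\qquad \bar Y_j^\tau=\mathbb E[Y_j^\tau\mid\mathcal F_\tau],\qquad W_{j,t}=\frac1{n_t}\sum_{\tau\in\mathcal E_t}(Y_j^\tau-\bar Y_j^\tau).$$

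By Eq. (1), $\psi(z_j^{\tau+1},\theta_j^\tau)=\sigma'(\theta_j^\tau)^2-\eta_j^{\tau+1}\sigma''(\theta_j^\tau)$. The innovation is centered given $\mathcal F_\tau^+$, so $\bar Y_j^\tau$ is exactly the matrix in Assumption 3.

**Lemma 1** (Gradient and Hessian concentration). *With probability at least $1-\delta/2$, for all $j$ and all $t\ge t_{\rm burn}$,*

$$\|\nabla\mathcal L_{j,t}(P^\star_{\cdot j})\|_\infty\le\lambda_t/2,\qquad \|W_{j,t}\|_F\le2\Psi B_x^2(\ell/n_t)^{1/4}.$$

*Proof.* The $N^2$ sequences $\eta_j^{\tau+1}\sigma'(\theta_j^\tau)x_i^\tau$ satisfy the hypothesis of Eq. (8) with $b=\nu_zL_\sigma B_x$. The $N^3$ sequences $(Y_j^\tau-\bar Y_j^\tau)_{ik}$ satisfy it with $b=\Psi B_x^2$. Apply Eq. (8) to each sequence with $u=2\ell$, over the first $n$ exploration rounds, for every $n\le T$. The total failure probability is at most

$$2(N^2+N^3)Te^{-2\ell}\le\delta^2/(NT)\le\delta/2.$$

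Outside this failure event, every average over $\mathcal E_t$ has absolute value at most $2b\sqrt{\ell/n_t}$.

The coordinates of the gradient are $-2$ times the averages of the first kind. Since $c_\lambda\ge8$, the first claim follows.

The absolute entries of $Y_j^\tau$ sum to at most $\Psi\|x^\tau\|_1^2\le\Psi B_x^2$, and the same bound holds for its conditional mean. Thus $W=W_{j,t}$ satisfies

$$\|W\|_F^2\le\max_{i,k}|W_{ik}|\cdot\sum_{i,k}|W_{ik}|\le2\Psi B_x^2\sqrt{\ell/n_t}\cdot2\Psi B_x^2. \tag{11}$$

Taking square roots proves the second claim. □

### C.2 PROOF OF THEOREM 1

*Proof.* Work on the event of Lemma 1. Fix $j$ and $t\ge t_{\rm burn}$ with $n_t\ge n_0$, and write $w=P^\star_{\cdot j}$, $v=\widehat P_{\cdot j,t}-w$, and $D=\mathcal D_{j,t}(v)$.

**The basic inequality.** Both $w$ and $w+v$ are nonnegative, so $\|w\|_1-\|w+v\|_1=\|v^-\|_1-\|v^+\|_1$. Assumption 2, optimality in Eq. (2), and the gradient bound give

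$$0\le D\le\lambda_t\big(\|v^-\|_1-\|v^+\|_1\big)+\frac{\lambda_t}2\|v\|_1=\frac{\lambda_t}2\big(3\|v^-\|_1-\|v^+\|_1\big).$$

Moreover $v^-\le w$ entrywise, so $v^-$ is supported on $S_j$. It follows that $\|v_{S_j^c}\|_1\le\|v^+\|_1\le3\|v^-\|_1\le3\|v_{S_j}\|_1$. Therefore $v\in\mathcal K_j$, and

$$D\le\tfrac32\lambda_t\min\{P_{\max},\sqrt d\,\|v\|_2\},\qquad \|v\|_1\le4\sqrt d\,\|v\|_2. \tag{12}$$

It suffices to show that $D\ge\kappa\|v\|_2^2/4$, because Eq. (12) then yields both bounds of the theorem. For $\kappa=\kappa_{\rm FI}$ this is Assumption 2.

**Curvature for $\kappa=\kappa_{\exp}$.** Here $n_t\ge C_0\ell$. Assumption 2 and Eq. (12) give $\|v\|_2^2\le6\lambda_tP_{\max}/\kappa_{\rm FI}$. By Eq. (10) and Lemma 1,

$$|\langle v,x^\tau\rangle|\le B_x\|v\|_2\le r_0,\qquad \|W_{j,t}\|_F\le\kappa_{\exp}/2.$$

Apply Taylor's formula to $s\mapsto\mathcal L_{j,t}(w+sv)$ on $[0,1]$. For some $s\in(0,1)$,

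$$\begin{aligned}
D&=\frac1{n_t}\sum_{\tau\in\mathcal E_t}\psi\big(z_j^{\tau+1},\theta_j^\tau+s\langle v,x^\tau\rangle\big)\langle v,x^\tau\rangle^2\\
&\ge\frac1{n_t}\sum_{\tau\in\mathcal E_t}v^\top\bar Y_j^\tau v+v^\top W_{j,t}v-\frac{\kappa_{\exp}}4\|v\|_2^2\\
&\ge\Big(1-\frac12-\frac14\Big)\kappa_{\exp}\|v\|_2^2.
\end{aligned}$$

The first inequality uses Eq. (9). The second uses Assumption 3, which holds for all vectors in $\mathcal K_j$ simultaneously, and $|v^\top W_{j,t}v|\le\|W_{j,t}\|_F\|v\|_2^2$. □

### C.3 PROOF OF ROLLOUT STABILITY

Starting from $p_0=q_0=0$, define

$$p_{h+1}=A_{zz}p_h+A_{zs}q_h+b_P,\qquad q_{h+1}=A_{sz}p_{h+1}+A_{ss}q_h,\qquad C_H=\sum_{h=0}^{H-1}\gamma^h(c_zp_h+c_sq_h). \tag{13}$$

This is the constant in the source paper's Eq. (70), written recursively.

**Lemma 2** (Rollout stability). *For all $a\in\mathcal A_M$ and $P,P'\in\mathcal P$, we have $|Q_{t,H}(a;P)-Q_{t,H}(a;P')|\le C_H\|P-P'\|_{1,\infty}$.*

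*Proof.* Put $\Delta=\|P-P'\|_{1,\infty}$. Since $e_z^0=e_s^0=0$, induction in Eq. (7) gives $e_z^h\le p_h\Delta$ and $e_s^h\le q_h\Delta$. The expected rewards at step $h$ thus differ by at most $(c_zp_h+c_sq_h)\Delta$. Sum these differences with weights $\gamma^h$. □

### C.4 PROOF OF THEOREM 2

*Proof.* Given $\mathcal F_t$, the simulated returns of each action–graph pair are independent and lie in $[0,R_H]$. Apply Eq. (8) to the centered returns with $b=R_H/2$ and $u=\log(4TL_t/\delta)$, and take a union bound over pairs and rounds. With probability at least $1-\delta/2$, every $\widehat Q_t(a;P)$ is within $b_t$ of $Q_{t,H}(a;P)$. Intersect this event with that of Theorem 1.

Consider an exploitation round with $n_t\ge n_0$. Then $P^\star\in\mathcal C_t$, so every $P\in\mathcal G_t$ satisfies $\|P-P^\star\|_{1,\infty}\le2\varepsilon_t$. By Lemma 2, every $\widehat Q_t(a;P)$ is within $\beta_t=2C_H\varepsilon_t+b_t$ of $Q_{t,H}(a;P^\star)$. So is their maximum over $P$:

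$$|\widehat U_t(a)-Q_{t,H}(a;P^\star)|\le\beta_t\qquad\text{for all }a\in\mathcal A_M. \tag{14}$$

Together with Eq. (4), this gives

$$Q_{t,H}(a_t^\star;P^\star)\le\widehat U_t(a_t^\star)+\beta_t\le\widehat U_t(a^t)+\beta_t+\varepsilon_{{\rm opt},t}\le Q_{t,H}(a^t;P^\star)+2\beta_t+\varepsilon_{{\rm opt},t}.$$

Each remaining round costs at most $R_H$, which proves Eq. (5).

If $n_t\asymp t^{2/3}$, then $|\mathcal T_{\exp}|=O(T^{2/3})$, and $n_t<n_0$ forces $t=O(n_0^{3/2})$. By Eq. (3) and the hypotheses on $K_t$ and $\varepsilon_{{\rm opt},t}$, the summand in Eq. (5) is

$$\widetilde{\mathcal O}\left(\left[\frac{C_Hd\nu_zL_\sigma B_x}{\kappa}+\frac{R_H}{\sqrt{c_K}}+c_{\rm opt}\right]t^{-1/3}\right).$$

Since $\sum_{t=1}^Tt^{-1/3}\le\frac32T^{2/3}$, Eq. (6) follows. □

### C.5 PROOF OF COROLLARY 1

*Proof.* Lemma 1 and Theorem 1 use only that the fitting rounds are predictable and satisfy Assumptions 2 and 3. Hence Eq. (5) holds with $n_t$ counting these rounds. Now $T_0=O(n_0)$, each summand is $\widetilde{\mathcal O}(t^{-1/2})$, and $|\mathcal T_{\exp}|=O(\sqrt T)$. The claim follows from $\sum_{t=1}^Tt^{-1/2}\le2\sqrt T$. □
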